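# HOW MUCH USER-MODEL ERROR CAN LOGS CORRECT? SHARP LIMITS UNDER MULTI-TURN OVERLAP

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulated user is cheap to query, but it is slightly wrong at every turn. When one user model with per-turn error $\varepsilon$ supplies both the weights and the continuation values of a marginalised doubly robust estimator, logged conversations reduce the bias to order $\varepsilon^2$. We ask what determines this exponent. Suppose that, in simulation, the logging controller covers the target's joint law of any $r$ turns, and that model error is measured in $L^p$ for an integer $p$. We show that the smallest attainable error is $\varepsilon^{2+p(r-1)}$, up to factors polynomial in the horizon, unless the number of logs is exponential in the horizon. This gives $\varepsilon^{r+1}$ for total variation and $\varepsilon^{2r}$ for chi-square error. An explicit estimator attains the bound for any number of states. Under uniform relative error, overlap on pairs of turns removes the floor altogether, and we find the exact minimax exponent in terms of a fractional covering number. For every $p\ge2$, the model accuracy needed for the root-$n$ exponent is exactly $n^{-1/(4r)}$.

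## 1 Introduction

A user model may misjudge how people answer an early question, and also how that answer affects their final rating. Logs can expose each mistake separately. The value of a new controller also depends on how the mistakes combine within a conversation.

Anonymous (2026) evaluate dialogue controllers with IM-DR, a marginalised doubly robust (DR) estimator. An unusual feature of their construction is that one user model generates both the rollouts for the density ratio and the continuation values. Their bias bound is a product of two errors with a common source. Even with a perfect state abstraction and unlimited rollouts, a bias of order $\varepsilon^2$ remains.

This motivates our question. A user model can generate whole conversations, so it provides density ratios for pairs or triples of turns as well as single turns. If the logger covers such tuples, how many orders of model error can the logs cancel?

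One might expect one extra order per covered turn. We prove that this is right for total variation error, and that it is too pessimistic for stronger metrics. Each extra covered turn cancels $p$ orders of $L^p$ error. With single-turn overlap the metric is irrelevant and $\varepsilon^2$ is optimal. With two-turn overlap the answer is $\varepsilon^3$ for total variation and $\varepsilon^4$ for chi-square error, while uniform relative error can be cancelled to every order. Our lower bounds apply to all estimators.

## 2 Background and Notation

**Conversations.** A conversation starts in a fixed state $s_1$. At turn $t\le T$, a controller draws an act $a_t\sim\pi(\cdot\mid s_t)$ and the user produces $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. The shared utterance realizer is absorbed into $P$. States are logged and include the turn index, any elicited intent and any rating. State and act spaces are finite but may be arbitrarily large. We call $x_t=(s_t,a_t,s_{t+1})$ a *turn* and write $\tau=x_1\cdots x_T$ and $x_S=(x_t)_{t\in S}$. The return $R(\tau)\in[0,1]$ is a known function.

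**Logs and the problem.** We know the logger $\pi_b$, the target $\pi'$ and a user model $\hat P$. We observe $n$ independent conversations from $(\pi_b,P)$ and want the expected return $V$ under $(\pi',P)$.

Let $\mu$ and $\nu$ be the *simulated* laws of $\tau$ under $(\pi_b,\hat P)$ and $(\pi',\hat P)$. For $P\ll\hat P$, put
$$\xi_t=\frac{P(s_{t+1}\mid s_t,a_t)}{\hat P(s_{t+1}\mid s_t,a_t)}-1,\qquad L=\prod_{t\le T}(1+\xi_t).$$
The logs have law $L\mu$, and $V=\mathbb E_\nu[RL]$. Norms $\|\cdot\|_q$ are taken under $\mu$.

**Degree.** A function has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ turns. Our main example is $L_k=\sum_{|S|\le k}\prod_{t\in S}\xi_t$.

**A covering number.** For $r,k\ge2$, define
$$m_r(k)=\min\Big\{\sum_B\lambda_B:\ \lambda_B\ge0,\ \sum_{B\supseteq\{j,j+1\}}\lambda_B\ge1\ \text{ for } 1\le j<k\Big\},$$
where $B$ ranges over subsets of $[k]$ of size at most $r$. Set $m_r(1)=1$ for all $r\ge1$. This number is nondecreasing in $k$. A set $B$ contains at most $r-1$ consecutive pairs, and covering by intervals gives an upper bound. Hence, for $r,k\ge2$,
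$$\frac{k-1}{r-1}\le m_r(k)\le\Big\lceil\frac{k-1}{r-1}\Big\rceil.\tag{1}$$

## 3 Related Work

**Marginalised and higher-order evaluation.** Marginalised DR has a product bias, which leads to the familiar $n^{-1/4}$ requirement on both nuisances (Kallus & Uehara, 2020). Higher-order corrections can relax such requirements (Robins et al., 2008; Mackey et al., 2018). The closest upper bound is that of Shi et al. (2021), who debias to any order with U-statistics. They assume a bounded conditional density ratio. That ratio contains a point-mass term, so its bound grows with the number of state–action pairs. Our corrections stay within one conversation and do not depend on that number.

Our weights are conditional importance weights (Rowland et al., 2020). Other choices of conditioning interpolate between marginal and cumulative ratios (Yuan et al., 2021). Kwon et al. (2024) use coverage of tuples of time steps, with segmented policies, for MDPs with a bounded number of latent contexts. We study how tuple overlap interacts with the accuracy of a given model.

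**Limits of correction.** Our minimax problem follows the structure-agnostic approach of Balakrishnan et al. (2023). In that framework, Jin & Syrgkanis (2025) show that the product rate is optimal for treatment effects with unknown propensities. Here propensities are known, the difficulty comes from the horizon, and the product rate is only the case $r=1$. Our hard instances use random hidden signs (Robins et al., 2009), moment matching (Lepski et al., 1999), and resets that erase information, as in the POMDP construction of Jajoo (2026).

## 4 Method: Multi-Turn Correction

**Problem and key insight.** Consider IM-DR with additive rewards $r_t$, a Markov state, exact model continuation values $\hat V_t$, and the unclipped ratio of simulated target occupancy to real logged occupancy. Its mean is
$$\mathbb E_\nu R+\sum_t\mathbb E_\nu\big[\xi_t\,(r_t+\hat V_{t+1}(s_{t+1}))\big]=\mathbb E_\nu[RL_1].$$
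It therefore recovers exactly the linear part of $L$. For example, let the user first give a sign $\sigma$ with mean $\varepsilon$, then a rating $Y=\pm1$ with mean $\varepsilon\sigma$, while the model treats both as fair coins. With $R=(1+Y)/2$, the value is $(1+\varepsilon^2)/2$ and IM-DR converges to $1/2$, even if $\pi'=\pi_b$.

To recover $L_k$, we construct a score that balances every function of degree at most $k$.

**Patterns and weights.** A *pattern* is a pair $\gamma=(S,J)$ with $J\subseteq S\subseteq[T]$. It retains the whole turn at times in $J$ and only the starting state at the other times in $S$:
$$X_\gamma=\big((x_t)_{t\in J},\,(s_t)_{t\in S\setminus J}\big),\qquad \operatorname{sgn}\gamma=(-1)^{|S\setminus J|}.$$
Let $\Gamma_k$ be the set of patterns with $|S|\le k$, so that $|\Gamma_k|\le(2T+1)^k$. Define
$$w_\gamma=\frac{\nu(X_\gamma)}{\mu(X_\gamma)},\qquad Q_\gamma=\mathbb E_\nu[R\mid X_\gamma],$$
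with $Q_\gamma=0$ where $w_\gamma=0$. Both the numerator and the denominator of $w_\gamma$ come from the user model.

**The estimator.** We set
$$\psi_k=\sum_{\gamma\in\Gamma_k}(\operatorname{sgn}\gamma)\,w_\gamma Q_\gamma,\qquad \hat V^{(k)}=\frac1n\sum_{j=1}^n\psi_k(\tau_j).\tag{2}$$
Like IM-DR, $\hat V^{(1)}$ corrects the model to first order. At the other extreme, $\hat V^{(T)}$ is unbiased.

## 5 Theory

Full proofs are in Appendix A. Throughout, $C\ge2$.

**Assumption 5.1** ($r$-turn overlap). $\nu(x_S)\le C\mu(x_S)$ for all $|S|\le r$ and all values of $x_S$.

This condition involves only the controllers and the model. It implies $\nu\ll\mu$, but allows trajectory ratios exponential in $T$. For example, suppose that act ratios are at most $\rho$ and that, at each turn, any two reply distributions of the model agree within a factor $\kappa$. Then it holds with $C=(\rho\kappa)^r$.

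**Assumption 5.2** ($L^p$ model error). $P\le2\hat P$, and $\xi_t$ has $L^p(\hat P(\cdot\mid s,a))$ norm at most $\varepsilon$ for every $(s,a)$. Moreover $\theta:=T\varepsilon\le1/2$.

The case $p=1$ bounds total variation by $\varepsilon/2$, and $p=2$ bounds chi-square divergence by $\varepsilon^2$. The case $p=\infty$ is uniform relative error.

A *design* consists of the spaces, controllers, model and return. The minimax error at horizon $T$ is
$$\mathfrak M_{p,r}=\sup_{\text{designs satisfying 5.1}}\ \inf_{\hat V}\ \sup_{P\text{ satisfying 5.2}}\mathbb E|\hat V-V|.$$
Positive constants $c,c_r,c_K$ depend only on their subscripts.

**Theorem 5.3** (The correction floor). *Let $p,r\ge1$ be integers, $k=p(r-1)+1$ and $A=C(2T+1)^k$. Under Assumptions 5.1 and 5.2,*
$$\mathbb E|\hat V^{(k)}-V|\le12A\,(T\varepsilon)^{2+p(r-1)}+6A(T+1)^k\,n^{-1/\max(2,p)}.$$
*Conversely, whenever $n\le2^{T-4}$,*
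$$\mathfrak M_{p,r}\ge c_r\Big(\frac{\varepsilon^{2+p(r-1)}}{(\log2n)^{3r}}+\min\{\varepsilon,n^{-1/2}\}\Big).$$

*Proof sketch.* The Markov property turns bounded ratios on $r$ turns into moment bounds on longer tuples. These bounds pair with $L^p$ errors on up to $p(r-1)+1$ turns. A splicing identity shows that (2) cancels every term up to that degree. For the converse, the logger obtains its overlap through replies of probability about $\varepsilon^p$. The true user can change those probabilities by large factors and thereby hide a second-order effect. □

That construction is unavailable under uniform relative error. Define
$$\Phi_k=\varepsilon^k\,\max\{1,n\varepsilon^{2k}\}^{-1/\bar m_k},\qquad\bar m_k=\max\{2,m_r(k)\}.$$

**Theorem 5.4** (Uniform relative error). *Let $r\ge2$, $K\ge1$ and $T\ge\log_2n+2K+3$. Then*
$$c_r\max_{1\le k\le K}\Phi_k\ \le\ \mathfrak M_{\infty,r}\ \le\ c_KC\,T^{3K}\log(1/\varepsilon)\Big(\max_{1\le k\le K}\Phi_k+\varepsilon^{K+1}\Big).$$

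*Proof sketch.* The splicing identity holds pointwise, so it transfers tail bounds from the logger to the target. We use degree $k$ for discrepancies between $\theta^{k+1}$ and $\theta^k$, and obtain an estimator by convex duality. The dual of the covering program gives the waiting times in a matching hard instance. □

Both lower bounds use at most two acts per state and act ratios at most 2. They remain valid if $r$-turn overlap is also required under the true user.

**Corollary 5.5** (How accurate the model must be). *Fix $r$, $C$ and $a\in(0,1/2]$. Let $\varepsilon=n^{-a}$, $T/\log n\to\infty$ and $T=n^{o(1)}$. Then $\mathfrak M_{p,r}=n^{-\beta+o(1)}$, where*
$$\beta=\begin{cases}\min\{1/2,\ 2a\},&r=1,\ 1\le p\le\infty,\\ \min\{1/2,\ (r+1)a\},&p=1,\\ \min\{1/2,\ 2ra\},&p=2,\\ \displaystyle\min_{k\ge1}\Big\{ka+\frac{(1-2ka)_+}{\bar m_k}\Big\},&p=\infty,\ r\ge2.\end{cases}$$
*For every $p\in[2,\infty]$, the error is $n^{-1/2+o(1)}$ if and only if $a\ge1/(4r)$.*

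## 6 Consequences

Table 1 summarises the rates. The overlap order and the error metric matter only in combination: a stronger metric gains nothing when $r=1$.

**Table 1:** Limits of correction, ignoring factors polynomial in $T$.

| Model error | Error floor | Accuracy needed for root-$n$ |
|---|---|---|
| Any $L^p$, $r=1$ | $\varepsilon^2$ | $n^{-1/4}$ |
| Total variation | $\varepsilon^{r+1}$ | $n^{-1/(2r+2)}$ |
| Chi-square | $\varepsilon^{2r}$ | $n^{-1/(4r)}$ |
| $L^p$, integer $p\ge3$ | $\varepsilon^{2+p(r-1)}$ | $n^{-1/(4r)}$ |
| Uniform relative, $r\ge2$ | none | $n^{-1/(4r)}$ |

For example, take $r=2$ and $\varepsilon=n^{-1/16}$. IM-DR has worst-case error of order $n^{-1/8}$. The optimal rates for $p=1,2,\infty$ are $n^{-3/16}$, $n^{-1/4}$ and $n^{-13/32}$.

Removing the floor does not make further correction cheap. For $p=\infty$ and $r\ge2$, (1) gives $\beta\sim2\sqrt{(r-1)a}$ as $a\to0$. Reaching error $\varepsilon^j$ for large $j$ thus takes $\varepsilon^{-(1+o(1))j^2/(4(r-1))}$ conversations.

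**Limitations.** We assume a Markov state, so abstraction error is excluded. Model quantities are treated as exactly computable, and we do not bound the number of rollouts needed to approximate them. The estimator in Theorem 5.4 is defined by a convex program that may be very large. Powers of $T$ are not optimised. For integers $p\ge3$ we determine the floor and the root-$n$ threshold, but not the rate at every intermediate sample size. We report no experiments.

## 7 Conclusion

The quadratic bias left by a shared user model is optimal when only single turns are covered. Each further covered turn removes $p$ orders of $L^p$ error, and covering pairs removes every order of uniform relative error. The overlap that controls these rates is a property of the simulator and the controllers, so it can be examined before any conversation is logged. Extending the result to approximate intent-belief states remains open.

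## A Proofs

### A.1 Overlap on longer tuples

The following argument combines a Shearer-type inequality (Madiman & Tetali, 2010) with entropy duality (Carlen & Cordero-Erausquin, 2009).

**Lemma A.1.** *Suppose Assumption 5.1 holds, with $r\ge2$ or $k=1$, and let $m=m_r(k)$. If $f\ge0$ depends on at most $k$ turns, then $\mathbb E_\nu f\le C\|f\|_m$.*

*Proof.* For at most one turn this is the assumption. By monotonicity of $m_r$, we may suppose that $f$ depends on exactly $k\ge2$ turns $Y_1,\dots,Y_k$, in time order. They form a Markov chain under both laws. In this proof $\mu,\nu$ denote their joint laws. We claim that every $q\ll\nu$ satisfies
$$\mathrm{KL}(q\|\mu)\le m\big(\mathrm{KL}(q\|\nu)+\log C\big).\tag{3}$$

First let $q$ be Markov. The chain rule gives $\mathrm{KL}(q\|\mu)=\sum_jd_j$, where $d_1$ is the divergence for $Y_1$ and $d_j$ is the conditional divergence for $Y_j$ given $Y_{j-1}$. For $|B|\le r$,
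$$d_1\mathbf 1\{1\in B\}+\sum_{j:\{j-1,j\}\subseteq B}d_j\ \le\ \mathrm{KL}(q_B\|\mu_B)\ \le\ \mathrm{KL}(q\|\nu)+\log C.$$
The first step drops nonnegative terms from the chain rule on $B$. The second uses overlap and data processing. Sum with optimal covering weights $\lambda_B$. Every $d_j$ receives weight at least one, including $d_1$ because $\{1,2\}$ is covered. This proves (3) for Markov $q$.

For general $q$, let $q^\circ$ be the Markov law with the same marginals on consecutive pairs. For $\eta\in\{\mu,\nu\}$, the function $\log(q^\circ/\eta)$ is a sum of functions of consecutive pairs. Hence
$$\mathrm{KL}(q\|\eta)=\mathrm{KL}(q\|q^\circ)+\mathrm{KL}(q^\circ\|\eta).$$
Since $m\ge1$, (3) for $q^\circ$ implies (3) for $q$.

Finally, assume $\mathbb E_\nu f>0$ and take $q=f\nu/\mathbb E_\nu f$. By (3) and Jensen's inequality,
$$\log\mathbb E_\nu f=\mathbb E_q\log f-\mathrm{KL}(q\|\nu)\le\log C+\tfrac1m\big(\mathbb E_q\log f^m-\mathrm{KL}(q\|\mu)\big)\le\log C+\tfrac1m\log\mathbb E_\mu f^m.\qquad\square$$

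### A.2 A splicing identity

The next lemma is a Markov analogue of the anchored decomposition on product spaces (Kuo et al., 2010).

**Lemma A.2.** *Fix $\tau$ with $\mu(\tau)>0$. There are jointly defined random conversations $\tau^\gamma\sim\mu(\cdot\mid X_\gamma=X_\gamma(\tau))$ such that every $f$ of degree at most $k$ satisfies*
$$f(\tau)=\sum_{\gamma\in\Gamma_k}(\operatorname{sgn}\gamma)\,f(\tau^\gamma).$$

*Proof.* For $1\le u\le t\le T+1$, independently draw a segment $\mathsf b_{u,t}$ of turns $u,\dots,t-1$ from $\mu$. Condition it to start at the state $s_u$ of $\tau$ and, if $t\le T$, to end at the state $s_t$ of $\tau$. The segment $\mathsf b_{t,t}$ is empty.

For $S=\{t_1<\dots<t_j\}$, put $t_{j+1}=T+1$ and
$$\tau^{(S,J)}=\mathsf b_{1,t_1}B_1\cdots B_j,\qquad B_i=\begin{cases}x_{t_i}\,\mathsf b_{t_i+1,\,t_{i+1}},&t_i\in J,\\ \mathsf b_{t_i,\,t_{i+1}},&t_i\notin J.\end{cases}$$
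By the Markov property this has the stated law.

Let $F_S=\sum_{J\subseteq S}(-1)^{|S\setminus J|}f(\tau^{(S,J)})$. Define $G_S$ in the same way, with the prefix $\mathsf b_{1,t_1}$ replaced by $x_1\cdots x_{t_1-1}$. Thus $G_\varnothing=f(\tau)$.

The prefixes $x_1\cdots x_{u-1}\mathsf b_{u,t_1}$, for $u=1,\dots,t_1$, interpolate between these two prefixes. Passing from $u$ to $u+1$ replaces $\mathsf b_{u,t_1}$ by $x_u\mathsf b_{u+1,t_1}$. Telescoping therefore gives
$$G_S=F_S+\sum_{u<t_1}G_{S\cup\{u\}}.$$
Iterating,
$$f(\tau)=\sum_{|S|\le k}F_S+\sum_{|S|=k+1}G_S.$$
Each $G_S$ in the last sum is an alternating sum over binary choices in $k+1$ disjoint blocks of turns. A function of at most $k$ turns ignores one of the blocks, so its alternating sum is zero. □

Average the lemma over the segments, multiply by $R(\tau)$ and integrate under $\nu$. Since $\mathbb E_\mu[w_\gamma Q_\gamma f]=\mathbb E_\nu[R\,\mathbb E_\mu(f\mid X_\gamma)]$, we obtain
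$$\mathbb E_\mu[\psi_kf]=\mathbb E_\nu[Rf]\quad\text{whenever $f$ has degree at most }k.\tag{4}$$
For arbitrary $f$, Lemma A.1 and conditional Jensen give
$$\mathbb E_\mu|\psi_kf|\le\sum_{\gamma\in\Gamma_k}\mathbb E_\nu\big[\mathbb E_\mu(|f|\mid X_\gamma)\big]\le C(2T+1)^k\|f\|_{m_r(k)}.\tag{5}$$

### A.3 Upper bound in Theorem 5.3

Condition successively from the last turn to the first. This shows that $\prod_{t\in S}\xi_t$ has $L^p$ norm at most $\varepsilon^{|S|}$ under both $\mu$ and $\nu$. Under either law, and for all $p\in[1,\infty]$ and $k\ge0$,
$$\|L-L_k\|_{L^p}\le\sum_{j>k}\theta^j/j!\le2\theta^{k+1}.\tag{6}$$

Now take $k=p(r-1)+1$, so that $m_r(k)\le p$. By (4)–(6),
$$|\mathbb E\hat V^{(k)}-V|=\big|\mathbb E_\mu[\psi_k(L-L_k)]-\mathbb E_\nu[R(L-L_k)]\big|\le4A\theta^{k+1}.$$

If $p=1$, (5) gives $|\psi_k|\le A$, and the sampling error is at most $A/\sqrt n$.

If $p\ge2$, (5) gives $\|\psi_k\|_q\le A$ for $q=p/(p-1)\le2$. Put $B=2(T+1)^k$, $M=An^{1/q}$ and $G=\{L\le B,\ |\psi_k|\le M\}$. Splitting each summand according to $G$,
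$$\mathbb E|\hat V^{(k)}-\mathbb E\hat V^{(k)}|\le\sqrt{\mathbb E_\mu[L\psi_k^2\mathbf 1_G]/n}+2\,\mathbb E_\mu[L|\psi_k|\mathbf 1_{G^c}].$$
We bound three contributions.

- The square root is at most $\sqrt{BM^{2-q}A^q/n}=\sqrt B\,An^{-1/p}$.
- The event $\{L\le B,\ |\psi_k|>M\}$ contributes at most $BM^{1-q}A^q=BAn^{-1/p}$ to the last expectation.
- Since $|\xi_t|\le1$, we have $|L_k|\le B/2$. Hence $L\le2|L-L_k|$ on $\{L>B\}$, and this event contributes at most $4A\theta^{k+1}$.

Adding the bias gives $12A\theta^{k+1}+3BAn^{-1/p}$, as claimed. □

The condition $P\le2\hat P$ was used only in the last item. For $p=1$, and for the bias at any $p$, absolute continuity suffices.

### A.4 Upper bound in Theorem 5.4

We use the duality argument of Donoho & Liu (1991) and Polyanskiy & Wu (2019). Let $\mathcal D$ be the convex hull of the functions $\pm(L-1)$ over admissible users. It is a compact set in a finite-dimensional space.

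Put $\delta=2/\sqrt n$. Since $L\le e^\theta<2$, the estimator $\mathbb E_\nu R-\mathbb E_\mu\psi+\frac1n\sum_j\psi(\tau_j)$ has error at most
$$\sup_{D\in\mathcal D}\big\{\mathbb E_\nu[RD]-\mathbb E_\mu[\psi D]+\delta\|\psi\|_2\big\}.$$
The expression in braces is continuous, convex in $\psi$ and affine in $D$. By the minimax theorem, the infimum over $\psi$ equals
$$\sup\{\mathbb E_\nu[RD]:D\in\mathcal D,\ \|D\|_2\le\delta\}.$$
It remains to bound $\mathbb E_\nu|D|$ for such a $D$.

By (6), $|D|\le2\theta$, and for each $k$ there is a function $D_k$ of degree at most $k$ with $|D-D_k|\le2\theta^{k+1}$. Let $N=(2T+1)^K$, $1\le k\le K$ and $\lambda\ge2\theta^{k+1}$. Lemma A.2 applied to $D_k$ gives
$$|D(\tau)|\le\lambda+\sum_{\gamma\in\Gamma_k}\big(|D(\tau^\gamma)|+\lambda\big).$$
So $|D(\tau)|>3N\lambda$ forces $|D(\tau^\gamma)|>\lambda$ for some $\gamma$. Take a union bound, apply Lemma A.1 to $\mu(|D|>\lambda\mid X_\gamma)$, and use Chebyshev's inequality:
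$$\nu(|D|>3N\lambda)\le NC\,\mu(|D|>\lambda)^{1/m_r(k)}\le NC\min\{1,\delta/\lambda\}^{2/\bar m_k}.$$

Because $\bar m_k\ge2$, the function $\lambda\min\{1,\delta/\lambda\}^{2/\bar m_k}$ is nondecreasing. On $[2\theta^{k+1},2\theta^k]$ it is therefore at most $4T^k\Phi_k$. Integrating over these intervals,
$$\mathbb E_\nu|D|=3N\int_0^{2\theta}\nu(|D|>3N\lambda)\,d\lambda\le6N\theta^{K+1}+12N^2C\log(1/\theta)\sum_{k=1}^KT^k\Phi_k.$$
This implies the stated bound. □

### A.5 A common design for the lower bounds

**Entry, gates and corridors.** Unused turns are deterministic and come first. The logger then *enters* with probability $1/2$, and the target enters with probability $\alpha$. Otherwise the conversation moves to a distinct absorbing state with return zero. Every tuple of turns on that branch has ratio at most 2. On the entered branch, a tuple's ratio is $2\alpha$ times its ratio conditional on entry.

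An entered conversation alternates between single turns called *gates* and runs of turns called *corridors*. The entry turn is the first gate, and later gates offer one act. Every gate but the last draws a label $u=(i,e)\in[I]\times\{\pm1\}$. The last gate draws a rating $Y=\pm1$, and $R=(1+Y)/2$. Under the model these draws are uniform.

The state records the current label. In a corridor, the act *keep* preserves it and *reset* redraws it uniformly. The target always keeps. The logger chooses each act with probability $1/2$.

**Hidden types.** The true user depends on $v=\pm1$ and on a type for each index $i$. We draw the types independently from a common prior. Each type includes a fair sign $\sigma_i$, and we put $\sigma(i,e)=e\sigma_i$. Every new label below has a law of the form $(1+b\,\sigma(u))/(2I)$, so its index is uniform whatever the past and the types.

Compare this experiment with one that assigns a new independent type to every label draw. The two can be coupled to agree until an index repeats, which has probability at most $(nT)^2/I$. In the second experiment, conversations are independent with some law $\mathbb Q_v$.

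Suppose that $\mathrm{TV}(\mathbb Q_+^{\otimes n},\mathbb Q_-^{\otimes n})\le1/2$. Suppose also that $V\to\alpha(1+v\Delta)/2$ in mean under the prior as $I\to\infty$. The two limiting values differ by $\alpha\Delta$. Le Cam's two-point bound, followed by $I\to\infty$, gives
$$\mathfrak M_{p,r}\ge\alpha\Delta/4,\tag{7}$$
provided the design and users are admissible.

**One gate.** Let $\alpha=1/2$, and let the only gate draw $Y$ with mean $v\Delta$, where $\Delta=\min\{\varepsilon,1/(4\sqrt n)\}$. Then $\mathrm{KL}(\mathbb Q_+\|\mathbb Q_-)\le4\Delta^2$. Pinsker's inequality and (7) give
$$\mathfrak M_{p,r}\ge c\min\{\varepsilon,n^{-1/2}\}\quad\text{for all }p,r.\tag{8}$$

### A.6 Lower bound in Theorem 5.3

**The design.** Use two gates and one corridor of length $\ell=\lceil\log_2n\rceil+1$. This takes at most $T$ turns. Put $H=\ell+1$ and $\eta=\varepsilon^p/2$.

We modify the reply to *reset* at corridor step $t$. With probability $1-\eta$ the model redraws the label. With probability $\eta$ it *holds* the label: it chooses $t'$ uniformly from $\{t+1,\dots,\ell+1\}$, passes through waiting states that offer one act, and resumes at step $t'$ with the same label. Step $\ell+1$ is the last gate. States that are not waiting are called *active*.

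**The users.** The type of $i$ is $(\sigma_i,Z_i)$, with independent components. The variable $Z_i$ is distributed as $\mathrm{Bin}(2H,1/2)-H$ conditioned to be nonzero. Let $g(z)=(-1)^{z+1}$. A finite difference of order $2H$ annihilates polynomials of lower degree, so
$$\sum_{z=-H}^H(-1)^z\binom{2H}{H+z}z^{2j}=0\qquad(0\le j<H).$$
With $p_0=4^{-H}\binom{2H}{H}$, it follows that
$$\mathbb E[g(Z)Z^{2j}]=0\quad(1\le j\le\ell),\qquad\mathbb Eg(Z)=\frac{p_0}{1-p_0}\ge\frac1{2\sqrt H}.\tag{9}$$

The true user differs from the model in three ways.

- The first gate draws $u$ with probability $(1+\varepsilon\sigma(u))/(2I)$.
- At a label with index $i$, the hold probability is $\eta Z_i^2/H^2\in[\eta/H^2,\eta]$.
- At the last gate, label $u=(i,e)$ gives a rating with mean $v\varepsilon\sigma(u)g(Z_i)$.

At gates $|\xi_t|\le\varepsilon$. After a reset, $|\xi_t|\le1$ and, conditionally on the state and act, $\mathbb E|\xi_t|^p\le\mathbb E|\xi_t|\le2\eta=\varepsilon^p$. So Assumption 5.2 holds. The value is
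$$V=\frac\alpha2\Big(1+v\varepsilon^2\,\frac1I\sum_ig(Z_i)\Big),$$
so $\Delta=\varepsilon^2\,\mathbb Eg(Z)$.

**Overlap.** The following bounds hold conditional on entry, for the model and for every true user. Let $q_t(u)$ be the logger's probability of being active with label $u$ at step $t$. Then
$$q_{t+1}(u)\ge\tfrac12q_t(u)+\tfrac12(1-\eta)\frac1{2I}\sum_{u'}q_t(u')\ge(1-\eta)\min_{u'}q_t(u').$$
Hence $q_t(u)\ge(1-\varepsilon)(1-\eta)^\ell/(2I)\ge1/(4I)$. The target's probability is at most $3/(4I)$, and the target never waits.

Factor the probability of a tuple of at most $r$ target turns by the Markov property. Reaching the first turn contributes a ratio of at most 3. Each listed turn contributes at most 2. The logger crosses each nonempty gap with its label unchanged with probability at least $\eta/(2\ell H^2)$, by one reset followed by a hold of the right length. There are at most $r-1$ gaps. Overlap with constant 2 therefore holds for
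$$\alpha=\frac1{3\cdot2^r}\Big(\frac{\eta}{2\ell H^2}\Big)^{r-1}.$$

**Indistinguishability.** Reveal whether each reset led to a hold or a redraw. This can only help the estimator. Under $\mathbb Q_v$, the part of the likelihood that depends on $v$ is linear in the sign of the final label.

If any redraw occurred, that sign appears nowhere else, and the term averages to zero. If there was no redraw and there were $j$ holds, the term is
$$v\varepsilon^2Y\,\mathbb E\big[g(Z)(Z/H)^{2j}\big]$$
times the model probability. By (9), this vanishes unless $j=0$.

Thus $\mathbb Q_+$ and $\mathbb Q_-$ agree except on conversations that keep at all $\ell$ steps. Their $n$-fold products are within $n2^{-\ell}\le1/2$ in total variation. By (7),
$$\mathfrak M_{p,r}\ge\frac{\alpha\varepsilon^2}{8\sqrt H}\ge c_rH^{-3r}\varepsilon^{2+p(r-1)}.$$
Together with (8), this proves the theorem. □

When $r=1$ there are no gaps. We may then take $\eta=0$, $g\equiv1$ and $\alpha=1/6$, which gives
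$$\mathfrak M_{\infty,1}\ge\varepsilon^2/24.\tag{10}$$

### A.7 Lower bound in Theorem 5.4

Fix $k\le K$ and let $m=m_r(k)$. If $m\le2$, then $\Phi_k=\min\{\varepsilon^k,n^{-1/2}\}$ and (8) suffices. Assume $m>2$.

**The design.** Linear programming duality gives $y_1,\dots,y_{k-1}\ge0$ with
$$\sum_jy_j=m,\qquad\sum_{j:\{j,j+1\}\subseteq B}y_j\le1\quad\text{for }|B|\le r.\tag{11}$$
Define $h$ by $2^{mh}=8\max\{1,n\varepsilon^{2k}\}$. Use $k$ gates, with a corridor of length $\ell_j=\lceil hy_j\rceil$ between gates $j$ and $j+1$. There are no holds. This takes at most $\log_2n+2k+3$ turns. Set $\alpha=2^{-h-2r-2}$.

**The users.** Types are signs only. The first gate is as in A.6. An intermediate gate moves from $u$ to $u'$ with probability $(1+\varepsilon\sigma(u)\sigma(u'))/(2I)$. The last gate gives a rating with mean $v\varepsilon\sigma(u)$. Thus $|\xi_t|\le\varepsilon$. Under the target each gate contributes a factor $\varepsilon$ to the mean sign, so $\Delta=\varepsilon^k$.

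**Overlap.** Under the model, conditional on entry, the labels and acts of different corridors are independent. The ratio for a tuple therefore factors over corridors. Say that a turn *touches* corridor $j$ if it lies in that corridor or is one of its two gates.

Consider a tuple of at most $r$ turns. Each label is marginally uniform under both controllers. A corridor touched exactly once thus contributes a factor 1 if touched by a gate, and at most 2 otherwise. These factors multiply to at most $2^r$.

A corridor touched at least twice contributes at most $2^{\ell_j}$. A maximal run of $d$ consecutive such corridors has at least $2d$ touches, and only its $d-1$ interior gates can count twice. The run therefore uses at least $d+1$ turns of the tuple, and it has exactly $d+1$ gates. Different runs share no turns. Hence all these corridors together have at most $r$ gates. By (11), their lengths sum to at most $h+r$.

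The conditional ratio is thus at most $2^{h+2r}$. Under a true user it grows by at most $((1+\varepsilon)/(1-\varepsilon))^k\le4$. Our choice of $\alpha$ gives overlap with constant 2 in both cases.

**Indistinguishability.** Expand the product of the $k$ gate factors and average over independent signs. The sign drawn at gate $j$ can cancel only against the input sign of gate $j+1$, and only if corridor $j$ has no reset. Only the empty product and the full product survive. Hence
$$\frac{d\mathbb Q_v}{d\mu}=1+v\varepsilon^kY\,\mathbf 1\{\text{entry and no reset}\}.$$
The indicated event has probability at most $2^{-1-mh}$, so
$$n\,\mathrm{KL}(\mathbb Q_+\|\mathbb Q_-)\le n\,\chi^2(\mathbb Q_+\|\mathbb Q_-)\le4n\varepsilon^{2k}2^{-mh}\le\tfrac12.$$
Pinsker's inequality and (7) give $\mathfrak M_{\infty,r}\ge\alpha\varepsilon^k/4\ge2^{-2r-7}\Phi_k$. □

### A.8 Proof of Corollary 5.5

Fixed powers of $T$ and $\log n$ are $n^{o(1)}$, and $\mathfrak M_{p,r}$ is nonincreasing in $p$. The first three exponents follow from Theorem 5.3 and (10). The fourth follows from Theorem 5.4 with any fixed $K>1/a$.

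For $p\ge2$ we have $\mathfrak M_{\infty,r}\le\mathfrak M_{p,r}\le\mathfrak M_{2,r}$. If $a\ge1/(4r)$, the upper bound and (8) give exponent $1/2$.

Suppose $a<1/(4r)$. For $r=1$, the exponent is $2a<1/2$. For $r\ge2$, take $k=2r$. Then $m_r(k)>2$ by (1), so
$$2ra+\frac{1-4ra}{m_r(2r)}<\frac12.$$
Hence $\mathfrak M_{\infty,r}$, and with it $\mathfrak M_{p,r}$, exceeds $n^{-1/2}$ by a power of $n$. □
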